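# UNCONDITIONAL CONVERGENCE AND THE ROBBINS–MONRO PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the process $x_{n+1}=x_n-a_n(m(x_n)+\xi_n)$ with i.i.d. errors of mean zero and with nonincreasing, nonsummable gains $a_n=O(1/n)$. We determine the error distributions for which it converges almost surely for *every* regression function $m$ that grows at most linearly and points away from the root, uniformly on annuli. On the line the condition is that $\sum a_n\xi_n$ not tend to $+\infty$ or $-\infty$. In $\mathbb R^d$, $d\ge3$, the condition is that this series converge unconditionally, even if only smooth $m$ are admitted. The same condition is obtained in the plane when $m$ may vary with $n$. A planar example with a fixed, bounded, Lipschitz $m$ shows that the process can tend to infinity although the series converges almost surely.

*AMS subject classifications.* Primary 62L20; Secondary 60F15, 60G42.
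*Key words and phrases.* Stochastic approximation, Robbins–Monro process, first moments, unconditional convergence, $H^1$.

## 1. Introduction

Suppose that a function $m$ has a single root, which we place at the origin, and that its values can be observed only with error. The procedure of Robbins and Monro [13] searches for the root by setting
$$x_{n+1}=x_n-a_n\,(m(x_n)+\xi_n),$$
where $\xi_n$ is the error in the $n$th observation. On the line, the classical argument of Blum [1] first shows that $\sum a_n\xi_n$ converges and then deduces that $x_n\to0$. Goodsell and Hanson [4] examined errors having little more than a first moment, and they found that $x_n$ may converge when the series does not.

This suggests two questions. Can the series converge when the process does not? And what exactly must the series do if the process is to converge whatever the unknown function may be?

We study these questions for i.i.d. integrable errors, and the answers depend on the dimension. On the line, convergence of the series is sufficient but not necessary. From dimension three on it is necessary but not sufficient, and in finite dimensions the exact requirement is unconditional convergence. For $a_n=1/n$ this is the condition by which Cereteli and Davis described the distributions belonging to the Hardy space $H^1$. In the plane we obtain the same criterion if the regression function may vary with time, as it may in [4]. For a fixed function in the plane we prove that convergence of the series is not sufficient, but we do not obtain a criterion.

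The model and the theorems are stated in Section 2 and are related to earlier work in Section 3. Section 4 gives the proofs, and Section 5 gives examples bearing on sharpness.

## 2. The model and the results

Let $H$ be a real separable Hilbert space of dimension $d$, $1\le d\le\infty$. Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. in $H$ with $E|\xi|<\infty$ and $E\xi=0$. Starting from a nonrandom point $x_1$, define
$$x_{n+1}=x_n-a_n\,(m_n(x_n)+\xi_n).\tag{1}$$
The letter $C$ stands for a positive constant which may change at each appearance. "Smooth" means infinitely (Fréchet) differentiable. For $x\neq0$ we write $\hat x=x/|x|$, and $\hat0$ is a fixed unit vector of the space under discussion.

Throughout we assume

(2a) $a_1\ge a_2\ge\dots>0$ and $\sum a_n=\infty$;

(2b) $a_n\le C/n$.

A sequence of Borel functions $m_n:H\to H$ is *admissible* if

(3a) $|m_n(x)|\le C(1+|x|)$ for all $n$ and $x$;

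(3b) $\inf\{\langle x,m_n(x)\rangle:\ n\ge1,\ 1/R\le|x|\le R\}>0$ for every $R>1$.

An *admissible function* is an admissible sequence $m_n\equiv m$. Put
$$b(u)=E\,\xi I_{\{|\xi|>u\}},\qquad b_n=b(1/a_n).\tag{4}$$
By Lemma 1 below, $\sum a_n(\xi_n+b_n)$ converges almost surely. The behavior of the error series is therefore that of the nonrandom series $-\sum a_nb_n$.

**THEOREM 1.** *Let $d=1$. Then $x_n\to0$ almost surely for every admissible sequence and every $x_1$ if and only if*
$$\liminf_n\Big|\sum_{k\le n}a_kb_k\Big|<\infty,\tag{5}$$
*that is, if and only if $\sum a_n\xi_n$ almost surely tends to neither $+\infty$ nor $-\infty$. If (5) fails, then $x_n\to0$ fails with positive probability for some smooth admissible function and some $x_1$.*

The main result is the following.

**THEOREM 2.** *Let $2\le d\le\infty$. Then $x_n\to0$ almost surely for every admissible sequence and every $x_1$ if and only if*
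$$\sum_n a_n|b_n|<\infty.\tag{6}$$
*If (6) fails and $\gamma>0$, there are an admissible sequence and a point $x_1$ for which $P\{|x_n|\to\infty\}>1-\gamma$. When $d\ge3$, this sequence can be taken to be a single smooth admissible function.*

**COROLLARY.** *Let $d<\infty$. Then (6) holds if and only if $\sum\pm a_n\xi_n$ converges almost surely for each nonrandom choice of signs. If $a_n=1/n$, then (6) is also equivalent to*
$$\int_1^\infty|b(u)|\,\frac{du}{u}<\infty,\tag{7}$$
*and to the statement that each coordinate of $\xi$ is distributed as $B_T$ for a Brownian motion $B$ started at zero and a stopping time $T$ with $E\sup_{t\le T}|B_t|<\infty$.*

PROOF. By Lemma 1, $\sum\pm a_n\xi_n$ converges almost surely exactly when $\sum\pm a_nb_n$ converges. In finite dimensions this happens for all signs exactly when (6) holds. The equivalence with (7), which is valid for $d=\infty$ too, follows from $|b(u)-b(n)|\le E|\xi|I_{\{n<|\xi|\le n+1\}}$ for $n\le u\le n+1$.

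The Cereteli–Davis theorem ([3]; see [12] for this form) says that a real $\eta$ of mean zero is distributed as such a $B_T$ if and only if $\int_1^\infty|E\eta I_{\{|\eta|>u\}}|\,du/u<\infty$. If $\eta$ is a coordinate of $\xi$, replacing $\{|\eta|>u\}$ by $\{|\xi|>u\}$ changes this integral by at most $E|\eta|\log(|\xi|/|\eta|)\le E|\xi|$. ∎

**THEOREM 3.** *Let $d=2$ and $a_n=1/n$. There are an error distribution and a bounded, Lipschitz, smooth admissible function such that*

(i) *$E|\xi|(\log^+|\xi|)^\alpha<\infty$ for every $0<\alpha<1$;*

(ii) *$\sum\xi_n/n$ converges almost surely;*

(iii) *$P\{|x_n|\to\infty\}\to1$ as $|x_1|\to\infty$.*

## 3. A discussion of the assumptions and of earlier work

For a single function on the line, (3a) and (3b) are Blum's assumptions [1]. Functions varying with $n$ appear in Burkholder [2] and in [4]. For monotone gains, (2b) is the counting condition of [4], which goes back to Jamison, Orey and Pruitt [5].

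The closest earlier result is Theorem 1 of Goodsell and Hanson [4]. It concerns the line. It gives convergence under an $L\log L$ condition, or under a first moment together with a bound on the imbalance of the tails, a bound which symmetric errors satisfy. Its model is wider than ours in several respects; for instance, the errors may depend on $x_n$. Both $E|\xi|\log^+|\xi|<\infty$ (by Lemma 2 of [4]) and symmetry imply (6). For our model, Theorems 1 and 2 replace these sufficient conditions by exact ones.

Other work on infinite variance includes Krasulina [7] and, in several dimensions, Nguyen et al. [11]. Both assume a moment of order greater than one. Karandikar, Rao and Vidyasagar [6] show that a first moment suffices for i.i.d. errors and $a_n=1/n$ when $m$ satisfies a contraction condition. Li [10] and Wang, Chong and Kulkarni [15] give necessary and sufficient conditions on the errors under stronger hypotheses on $m$. The method of Kushner and Clark [8] derives convergence from that of the error series once the iterates are known to be bounded. Theorem 3 shows that boundedness does not follow from (3) and convergence of the series.

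To see the mechanism, write the error term of (1) as $a_nb_n-a_n(\xi_n+b_n)$. The second part has a convergent sum, and the first is a small deterministic push. On the line, a process far from the origin cannot change sides, so opposite pushes cancel. In higher dimensions, (3b) places no restriction on motion around the origin. The process can be carried to the side on which the current push points outward, and it then collects a fixed fraction of $\sum a_n|b_n|$.

The difficulty is that a fixed function $m$ is not told the value of $n$. Nor can it simply let one coordinate count time, since every coordinate is disturbed by errors and (6) may fail arbitrarily slowly. We let one coordinate chatter about zero instead. The size of the chattering is usually comparable to $a_n$, and it recovers after each disturbance. Knowing $a_n$ to within a constant factor turns out to be enough.

Lemmas 1 and 2 and the sufficiency proofs adapt standard arguments from [1], [4] and Robbins and Siegmund [14]. Lemma 5 uses the familiar device of a perturbed Lyapunov function (see [9]). To our knowledge, the necessity of (6), the construction just described, and Theorem 3 are new.

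## 4. Proofs

We begin with three lemmas used throughout. Let $\mathcal F_n=\sigma(\xi_1,\dots,\xi_{n-1})$ and $\xi_n'=\xi_nI_{\{|\xi_n|\le1/a_n\}}$, so that $E\xi'_n=-b_n$.

**LEMMA 1.** *We have $b_n\to0$ and, for every $c>0$,*
$$\sum P\{|\xi|>c/a_n\}<\infty,\qquad\sum a_n^2E|\xi_n'|^2<\infty,\qquad\sum|b_{n+1}-b_n|\le E|\xi|.\tag{8}$$
*Moreover:*

(i) *Almost surely $\xi_n=\xi_n'$ eventually and $\sum a_n^2|\xi_n|^2<\infty$. For each fixed choice of signs, $\sum\pm a_n(\xi_n+b_n)$ converges almost surely.*

(ii) *If $u_n$ is $\mathcal F_n$-measurable and $|u_n|\le C$, then $\sum a_n\langle u_n,\xi_n+b_n\rangle$ converges almost surely. The supremum of its absolute partial sums is bounded in probability, uniformly over all such $(u_n)$.*

(iii) *If $c_n\ge0$ are bounded constants, then $\sup_n\sum_{k\le n}a_kc_k(|\xi_k|-E|\xi|)<\infty$ almost surely.*

PROOF. The first sum in (8) is finite by (2b). The second is at most $E\sum\min(1,C^2|\xi|^2/n^2)\le2CE|\xi|$. The bound on the third follows from the monotonicity of $a_n$.

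The Borel–Cantelli lemma gives $\xi_n=\xi_n'$ eventually. With $\xi_n'$ in place of $\xi_n$, the series of centered terms in (i) and (ii) are $L^2$-bounded martingales, and Doob's inequality gives the uniformity. For (iii), use $E|\xi'_k|\le E|\xi|$ and the convergence of $\sum a_kc_k(|\xi'_k|-E|\xi_k'|)$. ∎

**LEMMA 2.** *For an admissible sequence, almost surely either $x_n\to0$ or $|x_n|\to\infty$. Also $|x_{n+1}-x_n|=o(1+|x_n|)$.*

PROOF. The last assertion follows from (3a) and $a_n\xi_n\to0$. Fix an integer $R>1$, and let $c$ be the infimum in (3b). Since $b_n\to0$, for all large $n$ with $1/R\le|x_n|\le R$ we have
$$|x_{n+1}|^2-|x_n|^2\le-ca_n+g_n,\tag{9}$$
where
$$g_n=I_{\{|x_n|\le R\}}\big(a_n^2|m_n(x_n)+\xi_n|^2-2a_n\langle x_n,\xi_n+b_n\rangle\big).$$
By Lemma 1, almost surely $\sum g_n$ converges for every $R$. Thus $|x_n|$ has no limit in $(0,\infty)$.

Suppose $\liminf|x_n|<s<t<\limsup|x_n|$, and take $R$ with $1/R<s<t<R$. Since the steps are small, there are arbitrarily late $k<l$ with $|x_k|\le s$, $|x_l|\ge t$, and $1/R\le|x_n|\le R$ for $k\le n<l$. Then (9) gives $t^2-s^2\le\sum_{k\le n<l}g_n$, contradicting the convergence of $\sum g_n$. ∎

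Fix a smooth $\chi\ge0$, supported in $[-1,1]$ and equal to $1$ near $0$, with $\sum_{j\in\mathbb Z}\chi(t-j)=1$. Fix also a smooth $\kappa:[0,\infty)\to[0,1]$ equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$.

**LEMMA 3.** *Given real numbers $\rho_n\to\infty$, there is $\varepsilon:[0,\infty)\to(0,1]$ such that $x\mapsto\varepsilon(|x|)x$ is a bounded, Lipschitz, smooth admissible function and*
$$a_nr\,\varepsilon(r)\le2^{-n}\quad\text{whenever }r\ge\rho_n.\tag{10}$$

PROOF. Take $\varepsilon(r)=\sum_{j\ge0}c_j\chi(r-j)$. Choose $c_j>0$ so that $(j+1)c_j\le1$, and so that $(j+1)c_j\le2^{-n}/a_n$ for each of the finitely many $n$ with $\rho_n\le j+1$. ∎

**PROOF OF THEOREM 1.** Put $S_n=\sum_{k<n}a_kb_k$ and $Z_n=\sum_{k<n}a_k(\xi_k+b_k)$. Then $Z_n$ converges almost surely, and
$$x_n=x_1-\sum_{k<n}a_km_k(x_k)+S_n-Z_n .$$
If $|x_n|\to\infty$, then by Lemma 2 the sign of $x_n$ is eventually constant, and $m_n(x_n)$ has that sign. The identity then forces $|S_n|\to\infty$. Hence (5) and Lemma 2 give $x_n\to0$.

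If (5) fails then, because $a_nb_n\to0$, we may assume $S_n\to+\infty$. Take $\rho_n=S_n$ in Lemma 3 and $m(x)=\varepsilon(|x|)x$. On the event $\{\sup|Z_n|\le x_1-1\}$, induction and (10) give $x_n\ge S_n$ for all $n$. This event has probability near one for large $x_1$. ∎

**PROOF OF THEOREM 2.** The proof has four parts. We first prove sufficiency. Lemmas 4–6 then show that a process which is steered correctly most of the time escapes to infinity. Lemma 7 shows that a chattering coordinate reveals the gain. The last part assembles a smooth regression function.

Assume (6). Fix $N$, and let $x'_n$ be the process obtained by using $\xi_n'$ in place of $\xi_n$ for $n\ge N$. Since $\langle x,m_n(x)\rangle\ge0$, for $n\ge N$ we have
$$E\{1+|x'_{n+1}|^2\mid\mathcal F_n\}\le(1+c_n)(1+|x'_n|^2),\qquad c_n=C\big(a_n|b_n|+a_n^2+a_n^2E|\xi_n'|^2\big).$$
As $\sum c_n<\infty$, the supermartingale convergence theorem, applied conditionally on $\mathcal F_N$, shows that $x'_n$ is almost surely bounded. The two processes coincide with a probability tending to one as $N\to\infty$. So $x_n$ is bounded, and $x_n\to0$ by Lemma 2.

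We turn to necessity. Let $H_0$ be a closed subspace of $H$ of dimension $2$ or $\infty$. It carries an orthogonal map $J$ with $J^2=-I$, and $\langle v,Jv\rangle=0$ for all $v$. For unit vectors $w,v\in H_0$ put $t=1-\langle w,v\rangle$, $s=\langle w,Jv\rangle$, and
$$X(w,v)=t\,Jv+s\,(v-w),\qquad U(w,v)=\frac{2s}{t+1/50}.\tag{11}$$
The field $X(\cdot,v)$ generates a parabolic Möbius flow on the sphere, whose only rest point is $v$. Extend $U$ by $U(p,v)=U(\hat p,v)$ for $p\ne0$ and $U(0,v)=0$. Let $\nabla U$ denote the gradient in the first variable.

**LEMMA 4.** *For unit vectors $w,v$ we have $\langle X(w,v),w\rangle=0$, $|X(w,v)|\le4$, $\langle\nabla U(w,v),w\rangle=0$, and*
$$\langle w,v\rangle+\langle\nabla U(w,v),X(w,v)\rangle\ge\tfrac12.\tag{12}$$
*There is a constant $L\ge1$ such that $|U|\le L$, $|\nabla U(w,v)|\le L$ and, for all $z,p,\beta,\beta'\in H_0$,*

(13a) $\quad|U(w+z,v)-U(w,v)-\langle\nabla U(w,v),z\rangle|\le L|z|^2$,

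(13b) $\quad\big||\beta|U(p,\hat\beta)-|\beta'|U(p,\hat\beta')\big|\le L|\beta-\beta'|$,

(13c) $\quad|\beta|\,|X(w,\hat\beta)-X(w,\hat\beta')|\le L|\beta-\beta'|$.

PROOF. The two orthogonality relations follow from (11) and the homogeneity of $U$. We have $\langle X,v\rangle=st$, $\langle X,Jv\rangle=t-s^2$, and $s^2\le1-(1-t)^2\le2t$. With $\nu=1/50$ and $y=t/\nu$, it follows that
$$\langle\nabla U,X\rangle=2\,\frac{(t-s^2)(t+\nu)+s^2t}{(t+\nu)^2}\ge\frac{2t(t-\nu)}{(t+\nu)^2}=\frac{2y(y-1)}{(y+1)^2}.$$
The last expression is always at least $-\frac14$, because $(3y-1)^2\ge0$. It is at least $\frac32$ when $y\ge11$. If $t\le\frac14$, the left side of (12) is therefore at least $\frac34-\frac14$. If $t>\frac14$, it is at least $-1+\frac32$.

Inequality (13a) follows from Taylor's theorem for $|z|\le\frac12$, and from the bounds on $U$ and $\nabla U$ otherwise. For (13b) and (13c), note that $U$ and $X$ are bounded and Lipschitz in $v$, and that $|\beta||\hat\beta-\hat\beta'|\le2|\beta-\beta'|$. ∎

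Let $\zeta_n$, $\beta(u)$ and $\beta_n$ be the projections of $\xi_n$, $b(u)$ and $b_n$ on $H_0$. We consider processes in $H_0$ of the form
$$p_{n+1}=p_n+a_n\big(r_nX_n-\varepsilon(r_n)p_n-\zeta_n\big),\qquad r_n=|p_n|.\tag{14}$$
Here $0<\varepsilon\le1$, and $X_n$ is $\mathcal F_n$-measurable and orthogonal to $p_n$, with $|X_n|\le4$ when $r_n\ge1$. Write $w_n=\hat p_n$ and $v_n=\hat\beta_n$.

**LEMMA 5.** *Let $h_n\ge1$ be constants with $h_n|\beta_n|$ bounded, and put $Y_n=r_n+h_n|\beta_n|U(p_n,v_n)$. If $r_n\ge1$, then*
$$Y_{n+1}-Y_n\ge a_n|\beta_n|\Big[\tfrac12-L|h_nX_n-X(w_n,v_n)|-Lh_n|\beta_n|\Big]-e_n,\tag{15}$$
*where*
$$e_n=a_n\langle u_n,\xi_n+b_n\rangle+a_nr_n\varepsilon(r_n)+L|h_{n+1}\beta_{n+1}-h_n\beta_n|+Ca_n^2(1+|\xi_n|^2)\tag{16}$$
*and $u_n$ is $\mathcal F_n$-measurable with $|u_n|\le C$. The constants do not depend on $p_1$.*

PROOF. First,
$$r_{n+1}\ge\langle p_{n+1},w_n\rangle=r_n-a_nr_n\varepsilon(r_n)-a_n\langle w_n,\zeta_n\rangle.$$
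Next, $p_{n+1}=r_n(w_n+z)$ with $z=a_n(X_n-\varepsilon(r_n)w_n-\zeta_n/r_n)$, and $|z|\le a_n(5+|\xi_n|)$. With $\nabla U$ evaluated at $(w_n,v_n)$, (13a) gives
$$U(p_{n+1},v_n)-U(p_n,v_n)\ge a_n\langle\nabla U,X_n-\zeta_n/r_n\rangle-Ca_n^2(1+|\xi_n|^2).$$
Multiply this by $h_n|\beta_n|$ and add it to the first inequality. The terms linear in $\zeta_n$ combine to $-a_n\langle u_n,\zeta_n\rangle$, where $u_n=w_n+h_n|\beta_n|\nabla U/r_n$. (Set $u_n=0$ when $r_n<1$.) Now
$$-\langle u_n,\zeta_n\rangle\ge-\langle u_n,\xi_n+b_n\rangle+|\beta_n|\langle w_n,v_n\rangle-Lh_n|\beta_n|^2,$$
and
$$\langle\nabla U,h_nX_n\rangle\ge\langle\nabla U,X(w_n,v_n)\rangle-L|h_nX_n-X(w_n,v_n)|.$$
Apply (12). Finally, use (13b) to replace $h_n\beta_n$ by $h_{n+1}\beta_{n+1}$ in the term containing $p_{n+1}$. ∎

**LEMMA 6.** *Suppose $G_n=\sum_{k<n}a_k|\beta_k|\to\infty$. Let $\rho_n=1+G_n/4$, and take $\varepsilon$ from Lemma 3. Suppose there are random variables $D_n$, not depending on $p_1$, such that*

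(17a) $\quad|\beta_n|\,|X_n-X(w_n,v_n)|\le D_n$ *whenever* $r_n\ge1$,

(17b) $\quad\sup_n\sum_{k\le n}a_k(LD_k-|\beta_k|/8)<\infty$ *almost surely.*

*Then $P\{r_n\ge\rho_n\text{ for all }n\}\to1$ as $r_1\to\infty$.*

PROOF. Use Lemma 5 with $h_n=1$, and define
$$Z=\sup_{n\ge1}\sum_{k<n}\Big[a_k\big(LD_k-\tfrac18|\beta_k|\big)+a_k|\beta_k|\big(L|\beta_k|-\tfrac18\big)+e_kI_{\{r_k\ge\rho_k\}}\Big].$$
By (17b), $\beta_k\to0$, (10) and Lemma 1, $Z$ is bounded in probability uniformly in $p_1$.

If $r_k\ge\rho_k$ for all $k<n$, summing (15) gives $Y_n\ge Y_1+G_n/4-Z$. Also $|Y_n-r_n|\le LE|\xi|$. By induction, $r_n\ge\rho_n$ for all $n$ on the event $\{Z\le r_1-1-2LE|\xi|\}$. ∎

If $d=2$ and (6) fails, take $H_0=H$ and $m_n(p)=\varepsilon(|p|)p-|p|X(\hat p,v_n)$. This sequence is admissible, and Lemma 6 applies with $D_n=0$. This proves the theorem for $d=2$.

Now let $d\ge3$, and suppose (6) fails. There is an orthogonal decomposition $H=H_0\oplus\mathbb R\oplus H_1$, with $H_0$ as above, such that $\sum a_n|\beta_n|=\infty$. If $d<\infty$, take for $H_0$ a suitable coordinate plane. If $d=\infty$, take two orthonormal vectors. Then $|b_n|$ is at most the sum of the norms of its projections on their two orthogonal complements, so one of these complements will serve.

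Write $x=(p,q,y)$, and let $\eta_n$ be the second component of $\xi_n$.

**LEMMA 7.** *Let $0<\delta<1$. Choose $K\ge2+6/\delta$ and $V\ge\max(2,\,2E|\xi|/\delta)$. Put $\mu(q)=V$ for $q>0$ and $\mu(q)=-KV$ for $q\le0$, and let*
$$q_{n+1}=q_n-a_n(\mu(q_n)+\eta_n).$$
*Let $B_n=0$ if $Va_n\le q_n\le(K+1)Va_n$, and $B_n=1$ otherwise. Then for every $q_1$,*
$$\sup_n\sum_{k\le n}a_k|\beta_k|(B_k-\delta)<\infty\quad\text{almost surely.}\tag{18}$$
*For all but countably many $q_1$, almost surely $q_n\ne0$ for all $n$.*

PROOF. We first show that $q_n$ is almost surely bounded. Otherwise Lemma 2, applied on the line, gives $q_n\to+\infty$ or $q_n\to-\infty$. But $\sum_{k\le n}a_k\eta_k=o(\sum_{k\le n}a_k)$ by Lemma 1, so the term $\mu(q_n)$ rules out both possibilities.

Put $\theta=3/(K-2)\le\delta/2$. Let $\ell$ be a continuous function with slopes $-1,\ 1,\ -\theta,\ 1$ on the intervals $(-\infty,-1)$, $(-1,1)$, $(1,K)$, $(K,\infty)$, respectively. Let $T(s)=s-1$ for $s>0$ and $T(s)=s+K$ for $s\le0$. We claim that
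$$\ell(T(s))-\ell(s)\le\theta-I_{\{s\notin[1,K+1]\}}.\tag{19}$$
There are four cases.

- For $1\le s\le K+1$, the left side is at most $\theta$, since all slopes on $[0,\infty)$ are at least $-\theta$.
- For $0<s<1$ and for $s>K+1$, it equals $-1$.
- For $-1\le s\le0$, it is at most $-1$, since $\ell(s+K)\le\ell(K-1)=\ell(1)-3$ and $\ell(s)\ge\ell(1)-2$.
- On $(-\infty,-1]$ it is nondecreasing in $s$, and hence at most $-1$.

Let $s_n=q_n/(Va_n)$ and $\Lambda_n=a_n\ell(s_n)$. The sequence $\Lambda_n$ is almost surely bounded. We have $q_{n+1}/(Va_n)=T(s_n)-\eta_n/V$, and $\ell$ has Lipschitz constant $1$. The map $a\mapsto a\,\ell(q/(Va))$ is Lipschitz uniformly in $q$, because $\ell(s)-s\ell'(s)$ takes only finitely many values. Hence (19) gives
$$\Lambda_{n+1}-\Lambda_n\le a_n(\theta-B_n+|\xi_n|/V)+C(a_n-a_{n+1}).$$
Since $\theta+E|\xi|/V\le\delta$, it follows that
$$a_n(B_n-\delta)\le\Lambda_n-\Lambda_{n+1}+a_n(|\xi_n|-E|\xi|)/V+C(a_n-a_{n+1}).$$
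Multiply by $|\beta_n|$ and sum. The terms in $\Lambda$ have bounded partial sums, by summation by parts and (8). Lemma 1(iii) now gives (18).

Finally, $q_n=q_1-c-\sum_{k<n}a_k\eta_k$, where $c$ lies in a finite set depending only on $n$. The sum has at most countably many atoms, which proves the last assertion. ∎

**REMAINDER OF THE PROOF OF THEOREM 2.** Apply Lemma 7 with $\delta=1/(64L)$, and fix a $q_1$ for which almost surely no $q_n$ vanishes. Let $v^{(j)}$ be the direction of $\beta(2^{-j})$. For $q\ne0$ put
$$W(p,q)=\kappa(|p|)\sum_{j\in\mathbb Z}\chi(\log_2|q|-j)\,X(\hat p,v^{(j)}),$$
and put $W(p,0)=0$. Then $W$ is orthogonal to $p$, is bounded by $4$, and is smooth off $\{q=0\}$. With $\varepsilon$ as in Lemma 6, consider first the regression function
$$m^0(p,q,y)=\big(\varepsilon(|p|)p-|p|W(p,q),\ \mu(q),\ y\big).$$
The second component of the resulting process is that of Lemma 7, and it does not depend on $p_1$. The first component satisfies (14) with $X_n=W(p_n,q_n)$.

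Suppose $B_n=0$. Every $j$ contributing to $W(p_n,q_n)$ then satisfies $c/a_n\le2^{-j}\le1/a_n$, where $c=1/(2(K+1)V)$. For such $j$,
$$|\beta(2^{-j})-\beta_n|\le a_n^{-1}P\{|\xi|>c/a_n\}.$$
By (13c), condition (17a) therefore holds with
$$D_n=L\,a_n^{-1}P\{|\xi|>c/a_n\}+8|\beta_n|B_n.$$
Condition (17b) follows from (8) and (18). By Lemma 6 we can choose $x_1$ so that the event
$$A=\{r_n\ge\rho_n\text{ and }q_n\neq0\text{ for all }n\}$$
has probability greater than $1-\gamma/2$.

It remains to remove the discontinuity along $\{q=0\}$. On $A$, only finitely many $n$ have $r_n\le j$, so $Q_j=\inf\{|q_n|:r_n\le j\}$ is positive. For $j\ge1$ choose $\delta_j>0$ with $P(A\cap\{Q_j<\delta_j\})\le2^{-j-1}\gamma$. Choose a smooth $\Delta>0$ on $[0,\infty)$, constant near $0$, with $\Delta\le\delta_j$ on $[j-1,j]$. Put $\lambda=\kappa(|q|/\Delta(|p|))$ and
$$m(p,q,y)=\big(\varepsilon(|p|)p-\lambda|p|W(p,q),\ \lambda\mu(q)+(1-\lambda)q,\ y\big).$$
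This function is smooth, because $\lambda$ vanishes in a neighborhood of $\{q=0\}$. It satisfies (3a). It also satisfies (3b), since
$$\langle x,m(x)\rangle\ge\varepsilon(|p|)|p|^2+\min(V|q|,q^2)+|y|^2.$$
On $A\cap\bigcap_j\{Q_j\ge\delta_j\}$, the process generated by $m^0$ visits only points where $\lambda=1$. On this event it therefore coincides with the process generated by $m$. The event has probability greater than $1-\gamma$, and on it $|x_n|\ge\rho_n\to\infty$. ∎

The next lemma supplies the distributions for Theorem 3 and Section 5.

**LEMMA 8.** *Let $f:[t_0,\infty)\to H$ be continuously differentiable, with $f(t)\to0$ and $\int|f'|<\infty$. There is an integrable $\xi$ of mean zero with $b(u)=f(\log u)$ for all large $u$. For $\alpha>0$, it satisfies $E|\xi|(\log^+|\xi|)^\alpha<\infty$ if $\int^\infty t^\alpha|f'(t)|\,dt<\infty$.*

PROOF. Increase $t_0$ so that $\int_{t_0}^\infty e^{-t}|f'(t)|\,dt<1$. Place mass $e^{-t}|f'(t)|\,dt$ at the point $-e^tf'(t)/|f'(t)|$. Place the remaining mass at the one point which makes the mean zero. For large $u$ we get $b(u)=-\int_{\log u}^\infty f'=f(\log u)$. The moment assertion is immediate. ∎

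**PROOF OF THEOREM 3.** Identify $H=H_0$ with $\mathbb C$, and $J$ with multiplication by $i$. Apply Lemma 8 to
$$f(t)=t^{-1}\exp\big(i(\log t)^2/16\big).$$
Since $|f'(t)|\le Ct^{-2}\log t$, (i) holds. The $n$th term of $\sum b_n/n$ differs by $O(n^{-2})$ from the integral of $f$ over $[\log n,\log(n+1)]$. The substitution $s=\log t$ turns $\int^\infty f(t)\,dt$ into the convergent Fresnel integral $\int^\infty\exp(is^2/16)\,ds$. With Lemma 1 this proves (ii).

Let $\rho_n=\frac14\log\log n$ when this exceeds $1$, and $\rho_n=1$ otherwise. Let $h_n=\rho_n^2$. For large $n$,
$$|\beta_n|=1/\log n,\qquad v_n=\exp(i\rho_n^2),\qquad\rho_{n+1}-\rho_n\le a_n|\beta_n|/4.$$
With $\varepsilon$ from Lemma 3, define
$$m(p)=\varepsilon(|p|)p-\kappa(|p|)\,|p|^{-1}X\big(\hat p,\exp(i|p|^2)\big).$$
This function is smooth, bounded and admissible. It is Lipschitz because the factor $|p|^{-1}$ offsets the derivative of the phase $|p|^2$. The process $p_n=x_n$ has the form (14), with $X_n=r_n^{-2}X(w_n,\exp(ir_n^2))$ when $r_n\ge1$.

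In the strip $\rho_n\le r_n\le\rho_n+1/h_n$ we have $r_n^2-\rho_n^2\to0$ and $h_n/r_n^2\to1$, uniformly. Also $h_n|\beta_n|\to0$. For large $n$ the bracket in (15) is thus at least $\frac14$ in the strip, and it is at least $-C$ whenever $r_n\ge\rho_n$. Put $e_n^*=e_nI_{\{r_n\ge\rho_n\}}$. For large $n$ we obtain
$$(Y_{n+1}-\rho_{n+1})-(Y_n-\rho_n)\ge\begin{cases}-e_n^*&\text{in the strip},\\-e_n^*-Ca_n&\text{above the strip}.\end{cases}\tag{20}$$

We next estimate the errors. By (i),
$$\sum h_n^2n^{-2}E|\xi'_n|^2=E\Big[|\xi|^2\sum_{n\ge|\xi|}h_n^2n^{-2}\Big]\le C+CE|\xi|(\log^+|\xi|)^{1/2}<\infty.$$
Also
$$\sum h_n|h_{n+1}\beta_{n+1}-h_n\beta_n|\le C+C\int_2^\infty t^{-2}(\log t)^5\,dt<\infty.$$
Together with (10), (16), Doob's inequality and the eventual equality $\xi_n=\xi_n'$, these bounds show that $\sup_{l\ge N}|\sum_{n=N}^lh_ne_n^*|\to0$ in probability as $N\to\infty$, uniformly in $x_1$.

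Given $\gamma>0$, fix $N$ so large that this supremum is at most $\frac18$ with probability at least $1-\gamma$. Take $N$ also so large that, for $n\ge N$, (20) holds, the term $Ca_n$ in it is at most $1/(8h_n)$, and $\sup_{k\ge n}Lh_k|\beta_k|\le1/(8h_n)$. On the event just described, Abel's inequality gives
$$\Big|\sum_{\sigma\le n<\tau}e_n^*\Big|\le\frac1{4h_\sigma}\qquad(N\le\sigma<\tau).$$
Since $m$ is bounded, $P\{r_N>\rho_N+1\}\ge1-\gamma$ when $|x_1|$ is large.

Suppose that both events occur and that there is a first $\tau>N$ with $r_\tau<\rho_\tau$. Let $\sigma$ be the last index in $[N,\tau)$ at which the process is above the strip. It is in the strip at all times strictly between $\sigma$ and $\tau$. Summing (20), and using $|Y_n-r_n|\le Lh_n|\beta_n|$ at both ends, we get
$$r_\tau-\rho_\tau\ge\frac1{h_\sigma}\Big(1-\frac28-\frac18-\frac14\Big)>0,$$
a contradiction. So $r_n\ge\rho_n$ for all $n\ge N$ with probability at least $1-2\gamma$, which proves (iii). ∎

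## 5. Remarks about sharpness

In the following examples $a_n=1/n$, and the distributions come from Lemma 8.

On the line, take $f(t)=t^{-1}\cos\log t$. The partial sums of $\sum\xi_n/n$ are bounded and do not converge, yet by Theorem 1 every admissible process converges.

Next take $f(t)=t^{-1}\cos((\log t)^2)$. Now the series converges, but (7) fails. Every admissible process on the line converges. If the same errors are placed along one axis of $\mathbb R^3$, Theorem 2 gives a smooth admissible function for which the process escapes with high probability. Adjoining two coordinates that are observed without error can therefore destroy the guarantee of convergence.

When $d=\infty$, even unconditional convergence of the series is insufficient. Let $(\phi_j)$ be orthonormal, and let $f=\sum f_j\phi_j$. Here the $f_j\ge0$ are smooth unimodal bumps on successive disjoint intervals, with height $2^{-j}$ and integral $1/j$. Apart from finitely many terms, the $j$th coordinate of $\sum b_n/n$ has absolute sum $O(1/j)$. Thus $\sum\pm\xi_n/n$ converges almost surely for each choice of signs. But $\int|f|=\infty$, so (6) fails.

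Two questions remain open. The proof of Theorem 2 uses two dimensions for steering and a third for reading the gain, and we do not know whether (6) is necessary when only fixed functions in the plane are admitted. Also, the function constructed for $d\ge3$ is smooth but is not claimed to be globally Lipschitz. For fixed Lipschitz functions and $d\ge2$, condition (6) is sufficient, and Theorem 3 shows already in the plane that convergence of the series is not. We do not know the exact condition for that class.

## REFERENCES

[1] Blum, J. R. (1954). Approximation methods which converge with probability one. *Ann. Math. Statist.* **25** 382–386.

[2] Burkholder, D. L. (1956). On a class of stochastic approximation processes. *Ann. Math. Statist.* **27** 1044–1059.

[3] Davis, B. (1980). Hardy spaces and rearrangements. *Trans. Amer. Math. Soc.* **261** 211–233.

[4] Goodsell, C. A. and Hanson, D. L. (1976). Almost sure convergence for the Robbins–Monro process. *Ann. Probab.* **4** 890–901.

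[5] Jamison, B., Orey, S. and Pruitt, W. (1965). Convergence of weighted averages of independent random variables. *Z. Wahrsch. Verw. Gebiete* **4** 40–44.

[6] Karandikar, R. L., Rao, B. V. and Vidyasagar, M. (2025). Revisiting stochastic approximation and stochastic gradient descent. arXiv:2505.11343.

[7] Krasulina, T. P. (1969). On stochastic approximation processes with infinite variance. *Theor. Probability Appl.* **14** 522–526.

[8] Kushner, H. J. and Clark, D. S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems.* Springer, New York.

[9] Kushner, H. J. and Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, New York.

[10] Li, G. (1994). Almost sure convergence of stochastic approximation procedures. *Statist. Sinica* **4** 361–372.

[11] Nguyen, H. H., Nguyen, Q., Nguyen, A. D. and Maguluri, S. T. (2026). Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. arXiv:2602.10580.

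[12] Perkins, E. (1986). The Cereteli–Davis solution to the $H^1$-embedding problem and an optimal embedding in Brownian motion. *Seminar on Stochastic Processes, 1985*, 172–223. Birkhäuser, Boston.

[13] Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

[14] Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics*, 233–257. Academic Press, New York.

[15] Wang, I.-J., Chong, E. K. P. and Kulkarni, S. R. (1996). Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. *Adv. Appl. Probab.* **28** 784–801.
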